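# Exact Control with Time-Dilated Options: From EXPTIME to Ackermann

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-decision option discounting discounts the rewards inside an option faster than the value that follows it. For fixed options, this "time dilation" is known to be equivalent to ordinary step discounting on the same states. We determine how far the equivalence extends when terminations are given and the option policies, which may use memory, are optimized exactly. We fix any positive rational dilated discounts and assume that the total discount weight is finite.

With $\ell$ nested levels of options, an equivalent finite MDP always exists, and its worst-case size lies at row $\ell+2$ of the Ackermann function. Deciding whether an action is optimal is EXPTIME-complete for one level, TOWER-complete for two, and Ackermann-complete when the number of levels is part of the input. Without dilation it takes polynomial time. In a deterministic example with ten states and three levels, the optimal route to the goal is longer than a tower of fourteen twos. The lower bounds concern exact optimality: for a fixed number of levels, additive approximation takes polynomial time.

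## 1. Introduction

Options let an agent act on several timescales (Sutton et al., 1999), but their classical models discount all of these timescales at one rate. Harutyunyan et al. (2019) proposed to separate the rates. Rewards inside an option are discounted by $\gamma_r$ per step. The value after the option is discounted by a larger $\gamma_p$ per step, and by $\gamma_d$ per decision. They call this *time dilation*.

Their first theorem says that, for fixed options and a fixed policy over them, the dilated value is the value of an ordinary step-discounted problem on the same states. Evaluation is therefore no harder than before. They go on to suggest using the new discounts to shape the options themselves. This calls for a version of the equivalence that survives optimization of the option policies.

We determine the cost of such a version when the termination states are given. We treat the original one-level model, and also the hierarchies obtained by applying the same construction to options over options. In particular:

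- We construct an $\ell$-level problem with $m(\ell+1)+2$ states on which every optimal policy needs at least $A_{\ell+2}(m-2)$ steps to reach the goal, where $A$ is the Ackermann function. This forces a comparable size on any optimal controller and on any equivalent step-discounted MDP.
- We show that an equivalent finite MDP always exists, with a size bound at the same row $\ell+2$.
- We deduce the complexity of deciding whether an action is optimal, at every depth.

The classification is as follows. The dilated rows hold for every fixed triple of discounts, under Assumptions 4.1 and 4.2 below.

| Setting | Is a given action optimal? |
|---|---|
| No dilation, any depth | in P |
| One level | EXPTIME-complete |
| Two levels | TOWER-complete |
| Fixed $\ell\ge2$ levels | $\mathbf F_{\ell+1}$-complete |
| Depth part of the input | Ackermann-complete |

Section 2 fixes notation, Section 3 explains the mechanism, and Section 4 defines the model. Sections 5, 6 and 7 give the three results in turn. The proofs are in the appendices.

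## 2. Background

We consider finite MDPs with states $\mathcal S$, rational transition probabilities $p(s'|s,a)$, and rational rewards $|r(s,a)|\le r_{\max}$, where $r_{\max}\ge1$. Policies may be randomized and history-dependent.

A *step-discounted MDP* also attaches a rational discount in $[0,1]$ to each transition (White, 2017), in such a way that the expected total discount weight is bounded over policies. Linear programming solves it in polynomial time. In particular, its optimal values are rationals of polynomial bit length.

For $\Gamma=(\gamma_r,\gamma_p,\gamma_d)$, the dilated model of an option $o$ with duration $D$ is

$$R^o(s)=\mathbb E\Big[\sum_{t<D}\gamma_r^t\,r(S_t,a_t)\Big],\qquad P^o(s'|s)=\gamma_d\,\mathbb E\big[\gamma_p^D\,\mathbb I_{S_D=s'}\big].\tag{1}$$

Theorem 1 of Harutyunyan et al. (2019) converts this model to a step-discounted one with reward $(I-\gamma_p\tilde p)(I-\gamma_r\tilde p)^{-1}r^{\pi^o}$, where $\tilde p$ is the option's continuation kernel. That reward depends on the option policy $\pi^o$, so the conversion does not give a single MDP in which to optimize $\pi^o$.

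Write $f^{(k)}$ for the $k$-th iterate of $f$. The rows of the Ackermann function are

$$A_0(x)=x+1,\qquad A_{k+1}(x)=A_k^{(x+1)}(1).$$

Thus $A_1(x)=x+2$, $A_2(x)=2x+3$, $A_3(x)=2^{x+3}-3$, and $A_4(x)+3$ is a tower of $x+3$ twos. The function increases in both arguments.

We use the complexity classes of Schmitz (2016). Let $F_0(x)=x+1$, $F_{k+1}(x)=F_k^{(x+1)}(x)$ and $F_\omega(x)=F_{x+1}(x)$. For $3\le\alpha\le\omega$, let $\mathscr F_{<\alpha}$ be the functions computable in time bounded by a fixed iterate of some $F_k$ with $k<\alpha$. Then

$$\mathbf F_\alpha=\bigcup_{g\in\mathscr F_{<\alpha}}\mathrm{DTIME}\big(F_\alpha(g(x))\big),$$

and completeness is under many-one reductions in $\mathscr F_{<\alpha}$. The class TOWER is $\mathbf F_3$, and the Ackermann class is $\mathbf F_\omega$.

## 3. Motivation

Suppose an option can pay a unit toll to reach a subgoal of value $\varepsilon>0$, and can wait $t$ steps before doing so. Its return is

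$$\gamma_d\gamma_p^{t+1}\varepsilon-\gamma_r^t .$$

If $\gamma_r=\gamma_p$, waiting cannot change the sign of this expression. If $\gamma_r<\gamma_p$, every subgoal of positive value is worth the toll after a wait of order $\log(1/\varepsilon)$.

When $\gamma_p<1$, or when waiting carries some risk, the wait makes the value of the starting state much smaller than $\varepsilon$. An earlier option that ends in this state must then wait longer still. Along a chain of subgoals, the waits grow geometrically.

Now add a second level. A higher option also shrinks its toll by waiting, but its unit of time is one lower option. To wait $t$ units, it must execute a chain of $t$ lower options, which takes exponentially many steps. Each level iterates the delay function of the level below. This is the recursion that defines the Ackermann function.

## 4. Nested Options with Time Dilation

An *instance of depth* $\ell$ is an MDP with a rank $\rho(s)\in\{0,\dots,\ell\}$ for each state. We write $L$ for its length in bits, with $\ell$ in unary. A level-0 option is a primitive step. A level-$i$ option executes level-$(i-1)$ options until it arrives at a state of rank at least $i$. The ranks are given, and all action choices are free.

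An executed option has a reward $R$ and a multiplier $M$. A primitive step has $R=r(s,a)$ and $M=1$. An option made of $D$ lower options $(R_j,M_j)$ has

$$R=\sum_{j<D}\gamma_r^{\,j}M_0\cdots M_{j-1}R_j,\qquad M=\gamma_d\gamma_p^D\,M_0\cdots M_{D-1}.$$

The return is $\sum_jM_0\cdots M_{j-1}R_j$, summed over the level-$\ell$ options. For $\ell=1$ this is model (1). For $\ell\ge2$ it is our iteration of that model.

There is a simpler description. A completed option of level below $\ell$ contributes $\gamma_r$ to the weight of the current reward while its parent is running, and $\gamma_p$ once its parent has ended. A completed option of positive level also contributes $\gamma_d$.

Let $n_i$ count the completed level-$(i-1)$ options inside the running level-$i$ option. Arrival at a state of rank $\rho$ resets $n_1,\dots,n_\rho$ to zero and, if $\rho<\ell$, increments $n_{\rho+1}$. Put

$$\theta=\gamma_r/\gamma_p,\qquad\kappa(s)=\gamma_d^{\rho(s)}\gamma_p^{\min(\rho(s)+1,\ell)},\qquad C_t=\kappa(S_1)\cdots\kappa(S_t).$$

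With $|n|=\sum_in_i$, the return is

$$\sum_{t\ge0}C_t\,\theta^{|n(t)|}\,r(S_t,a_t).\tag{2}$$

We take (2) as the definition, since it also covers options that never end. Let $v(s,n)$ and $q(s,n,a)$ be the optimal expected returns from counters $n$. Write $v^*(s)=v(s,0)$ and $q^*(s,a)=q(s,0,a)$. An action is *optimal* at $s$ if $q^*(s,a)=v^*(s)$.

If $\gamma_r=\gamma_p$, the counters vanish from (2), leaving a step-discounted MDP on $\mathcal S$. We study the dilated case, under two standing assumptions.

**Assumption 4.1.** *The discounts are fixed rationals with $0<\gamma_r<\gamma_p\le1$, $0<\gamma_d\le1$ and $\gamma_d\gamma_p<1$.*

**Assumption 4.2.** *If $\gamma_p=1$, then from every state every policy almost surely arrives at a state of positive rank.*

These make $C_t\to0$ almost surely under every policy. In a finite MDP it follows that

$$\Lambda=\max_s\sup_\pi\mathbb E_s^\pi\sum_tC_t$$

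is finite (Bertsekas & Tsitsiklis, 1996, Section 2.2). As an optimal value of a step-discounted MDP, $\Lambda$ is at most $2^{\mathrm{poly}(L)}$.

## 5. Duration Analysis

The *ladder* of depth $\ell$ with $m$ stages has states $x_0,\dots,x_m$ of rank $\ell$, and an absorbing sink of rank $\ell$ with reward zero. Stage $j\in\{1,\dots,m\}$ has rungs $0,\dots,\ell$. Rung $i$ has rank $i$, and rung $\ell$ is $x_j$. There are two actions in stage $j$:

- *Wait* is available at $x_{j-1}$ and at every rung $i<\ell$. It has reward $0$ and leads to rung $0$.
- *Climb* is available at every rung $i<\ell$. It has reward $-1$ and leads to rung $i+1$.

Each move succeeds with probability $\lambda=\min(1,\theta/\gamma_p)$ and otherwise leads to the sink. The start is $x_0$. At the goal $x_m$, the only action has reward $1$ and leads to the sink. The ladder satisfies Assumption 4.2, and it is deterministic if $\gamma_p^2\le\gamma_r$.

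A *plan* is a sequence of actions, followed until the sink is reached. The next two lemmas show that the goal is always worth pursuing, and that pursuing it profitably takes a long time.

**Lemma 1.** *Some plan has positive expected return.*

**Lemma 2.** *Let $T_0=0$ and $T_{j+1}=A_{\ell+1}(T_j)-1$. Every plan with positive expected return leads to the goal, and takes at least $T_m$ steps to do so. For $m\ge2$, we have $T_m\ge A_{\ell+2}(m-2)$.*

**Theorem 1.** *Let Assumption 4.1 hold, let $\ell\ge1$ and $m\ge2$, and put $T^*=A_{\ell+2}(m-2)$. The ladder has $m(\ell+1)+2$ states and the following properties.*

1. *$0<v^*(x_0)\le\theta^{T^*}$.*
2. *Every optimal policy reaches the goal with positive probability. Almost surely, a run that does so takes at least $T^*$ steps, and its first level-1 option lasts more than $T^*/2$ steps.*
3. *Every optimal finite-memory controller, randomized or not, has at least $T^*/|\mathcal S|$ memory states.*
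4. *Every step-discounted MDP that has $v^*(x_0)$ as an optimal value has description length $\Omega((T^*)^c)$, for an absolute constant $c>0$.*

The proofs are in Appendix A. Part 4 limits any extension of the equivalence theorem to control. The blow-up is already exponential in the original one-level model. Part 3 also bounds the number of options, since a hierarchy with $O$ Markov options per level is a controller with at most $O^\ell$ memory states.

For example, take $\gamma_r=0.81$, $\gamma_p=0.9$, any $\gamma_d$, $\ell=3$ and $m=2$. The ladder is deterministic and has ten states. Lemma 2 gives $T_1=12$ and $T_2=A_4(12)-1$. Thus $T_2+4$ is a tower of fifteen twos.

## 6. The Size of the Equivalent Problem

The counters in (2) are unbounded, so it is not evident that optimal values are rational, or that finite memory suffices. We now prove both, with a bound at the same row as Theorem 1.

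### 6.1. A Finite Relaxation

For $N\in\mathbb N^\ell$, define a step-discounted MDP $\mathcal M_N$ on pairs $(s,n)$ with $n_i\in\{0,\dots,N_i,\infty\}$. Its rewards are $\theta^{|n|}r(s,a)$, where $\theta^\infty=0$, and its discounts are $\kappa(s')$. The counters behave as before, with $\infty+1=\infty$, except when counter $i$ is incremented at $N_i$. A coin then keeps it at $N_i$ with probability $\theta$, and sends it to $\infty$ otherwise.

The coin preserves the expected weight of every reward. However, the agent sees the outcome and may exploit it. Write $v_N,q_N$ for the optimal values of $\mathcal M_N$, and let $B=2\Lambda r_{\max}$.

**Lemma 3.** *A policy that ignores the coins has the same expected return from $(s,0)$ in $\mathcal M_N$ as in (2). If $N\le N'$ coordinatewise, then*

$$q^*(s,a)\le q_{N'}(s,0,a)\le q_N(s,0,a)\le q^*(s,a)+B\theta^{\min_iN_i}.$$

### 6.2. Exactness

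Allow infinite counters in (2) as well, and define the *gap* $\Delta(s,n,a)=v(s,n)-q(s,n,a)$. Setting $n_i=\infty$ switches off the rewards until the running level-$i$ option ends. The lower counters are then irrelevant.

Given $N$, a *level-$i$ test* is a triple $(s,n,a)$ with $n_j=0$ for $j<i$, $n_i=\infty$, and $n_j\le N_j$ for $j>i$. It is *settled* if its gap exceeds $B\theta^{N_i}$.

Let $b\le2^{\mathrm{poly}(L)}$ be a common denominator of $\theta$, the rewards, and all the numbers $p(s'|s,a)\kappa(s')$ and $\theta p(s'|s,a)\kappa(s')$. Put

$$Z=|\mathcal S|\prod_i(N_i+2),\qquad\delta(N)=\frac{(2b)^{-2Z}}{5\Lambda^2}.$$

Call $N$ *separating* if every unsettled test has gap at most $\delta(N)$. Informally, each action is then either clearly bad at large counter values, or closer to optimal than the arithmetic of $\mathcal M_N$ can resolve.

**Lemma 4.** *If $N$ is separating, then $\mathcal M_N$ has a deterministic stationary policy that is optimal at every state and does not distinguish $n_i=N_i$ from $n_i=\infty$.*

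**Lemma 5.** *There is a polynomial $P$, depending only on $\Gamma$, such that every instance has a separating $N$ with $\max_iN_i\le A_{\ell+2}(P(L))$.*

**Theorem 2.** *Let Assumptions 4.1 and 4.2 hold, and put $N^*=A_{\ell+2}(P(L))$. If $N_i\ge N^*$ for all $i$, then $q_N(s,0,a)=q^*(s,a)$ for all $s$ and $a$. Moreover, (2) has a deterministic optimal policy that depends only on the state and the truncated counters $\min(n_i,N^*)$.*

The proofs are in Appendix B. This is an equivalence theorem for control. By Theorem 1, the row $\ell+2$ cannot be lowered for any $\ell$ or any admissible $\Gamma$.

## 7. The Complexity of Control

A large optimal policy does not by itself make the first action hard to find. To prove hardness, we use the ladder as a timer. An option placed before it waits a long time, and its Bellman backups during the wait simulate a machine.

The next lemma is a variant of the construction of Siegelmann & Sontag (1995). It tolerates two staggered starting signals, which we need because the exact value of the ladder is unknown. Write $(\cdot)_+$ for the coordinatewise positive part and $e_i$ for the unit vectors.

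**Lemma 6.** *From a deterministic two-stack machine and its input, one can compute in polynomial time a rational square matrix $W$ and an index $\mathrm{out}$ such that $f(x)=(Wx)_+$ satisfies $f(e_1)=e_2$. Moreover, for every nonzero $x=\alpha e_1+\beta e_2$ with $\alpha,\beta\ge0$:*

- *if the machine never accepts, then $f^{(t)}(x)_{\mathrm{out}}=0$ for all $t$;*
- *if it accepts within $\tau$ steps, then $f^{(t)}(x)_{\mathrm{out}}>0$ for all $t\ge4\tau+3$.*

**Theorem 3.** *Fix any $\Gamma$ satisfying Assumption 4.1. On instances satisfying Assumption 4.2, deciding whether a given action is optimal at a given state is:*

1. *EXPTIME-complete for $\ell=1$;*
2. *$\mathbf F_{\ell+1}$-complete for each fixed $\ell\ge2$;*
3. *$\mathbf F_\omega$-complete when $\ell$ is part of the input.*

The proofs are in Appendix C. The consequences are unconditional: there is no polynomial-time algorithm for one level, no elementary algorithm for two, and no primitive recursive algorithm for arbitrary depth.

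## 8. Related Work

Harutyunyan et al. (2019) introduced the one-level model and analyzed evaluation with fixed options. Deep option hierarchies with classical discounting appear in Riemer et al. (2018). Jinnai et al. (2019) prove NP-hardness for a different problem, that of choosing options to speed up value iteration.

A single dilated option with a known terminal value is an MDP with two discount factors. Feinberg & Shwartz (1994) showed that sums of discounted criteria have ultimately stationary optimal policies. Bahmani et al. (2026) showed that polynomial time and memory suffice for reasonably spaced discounts, which includes fixed ones. The benefit of a single wait, and the elimination of actions by their gaps at late times, are known from this work. In our setting the terminal values are themselves optimal values, and the clock restarts. These two features take the problem from P to EXPTIME and beyond.

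The closest hardness results are those of Balaji et al. (2019) for finite-horizon MDPs and Gan et al. (2023) for equilibria under time-varying discounts. Both prove EXPTIME-hardness using a horizon or switching time supplied in binary. Our instances contain no such number, and the discounts are constants. To simulate subtraction we use a common offset, a device that Balaji et al. adapt from Allender and coauthors.

Kleinberg & Oren (2014) study procrastination by agents who keep revising their plans, whereas our agent follows one optimal plan. The MDP $\mathcal M_N$ is an information relaxation in the sense of Brown et al. (2010). Our counters follow the discipline of nested distance desert automata (Kirsten, 2005). Bounding controlled lexicographic descents by fast-growing functions, as in Lemma 5, is a standard technique in verification (Figueira et al., 2011; Schmitz, 2016).

## 9. Discussion

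The equivalence between time dilation and step discounting extends from evaluation to control, and each level of dilation raises its cost by one row of the Ackermann function. The cause is that an agent can shrink a cost relative to a later payoff by delaying both. In the ladder this affects behavior as well as computation: every plan that beats waiting forever is extremely long.

The values involved are extremely small. By Lemma 3, taking each $N_i$ of order $\log(B/\varepsilon)$ determines $q^*$ to additive error $\varepsilon$. For fixed $\ell$, this takes time polynomial in $L$ and $\log(1/\varepsilon)$. Our results therefore limit exact equivalence and exact optimality only.

The lower bounds use prescribed terminations and rewards of both signs. We leave open whether they persist when the agent also chooses its terminations, or when all rewards are nonnegative.

## A. Proofs for Section 5

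Consider a plan along the run on which all moves succeed. An *$i$-segment* starts with a wait at a time when $n_1,\dots,n_i$ are zero, and ends at the next arrival at rung $i$. Its *context* is $h=\sum_{j>i}n_j$ at its start. These higher counters do not change before the final arrival. A 0-segment is a single wait, and a whole stage is an $\ell$-segment with context $0$.

For $i\ge1$, an $i$-segment from time $t$ to time $t'$ decomposes at its arrivals at rung $i-1$. There are times

$$t=t_0<t_1<\dots<t_J=t'-1,\qquad J\ge1,\tag{3}$$

such that the piece from $t_j$ to $t_{j+1}$ is an $(i-1)$-segment with context $h+j$. At time $t_J$ the plan climbs, with $|n|=h+J$.

**Proof of Lemma 1.** The counters at the end of a segment are determined by those at its start. Hence the expected return of a continuation, evaluated from the end of the segment, does not depend on the segment. We claim that if this return is $\varepsilon>0$, then some $i$-segment followed by the continuation also has positive return.

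For $i=0$, the wait multiplies $\varepsilon$ by a positive number. For $i\ge1$, choose $J$ with $\theta^{h+J}<\lambda\kappa\varepsilon$, where $\kappa$ is the discount of rung $i$. The return from time $t_J$ in (3) is then positive. Apply the induction hypothesis to choose pieces $J-1,\dots,0$ in turn. This proves the claim.

The return at $x_m$ is $1$. Apply the claim to stages $m,\dots,1$. ∎

**Proof of Lemma 2.** All rewards before the goal are nonpositive. A plan with positive return therefore leads to the goal at some time $T$, and each of its suffixes from a time $t\le T$ has positive return.

Since $\lambda\kappa(s)\le\theta$ for all $s$, the goal contributes at most $\theta^{T-t}$ to the return from time $t$. A climb at time $t$ contributes $-\theta^{|n(t)|}$. Hence

$$|n(t)|>T-t\quad\text{whenever the plan climbs at time }t.\tag{4}$$

We claim that every $i$-segment from $t$ to $t'$ with context $h$ satisfies, for every integer $d\ge0$,

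$$T-t'-h\ge d\quad\Longrightarrow\quad T-t-h+1\ge A_{i+1}(d).\tag{5}$$

For $i=0$, this follows from $t=t'-1$ and $A_1(d)=d+2$.

For $i\ge1$, use (3) and put $y_j=T-t_j-(h+j)+1$. By (4),

$$h+J>T-t_J\ge h+d+1.$$

Thus $J\ge d+1$, and $y_{d+1}\ge T-t_J-h-d\ge1$. Piece $j$ has context $h+j$ and satisfies $T-t_{j+1}-(h+j)=y_{j+1}$. The induction hypothesis therefore gives $y_j\ge A_i(y_{j+1})$, successively for $j=d,\dots,0$. So $y_0\ge A_i^{(d+1)}(1)=A_{i+1}(d)$, which proves (5).

Apply (5) with $i=\ell$ and $h=0$ to the stages in reverse order. The last $j$ stages take at least $T_j$ steps, so $T\ge T_m$.

Finally, $T_1-1\ge A_2(0)-2=1$. Since $A_{\ell+1}(x)\ge A_{\ell+1}(x-1)+2$, we have $T_{j+1}-1\ge A_{\ell+1}(T_j-1)$ for $j\ge1$. Hence $T_m-1\ge A_{\ell+1}^{(m-1)}(1)=A_{\ell+2}(m-2)$. ∎

**Proof of Theorem 1.** By sampling its choices in advance, we may regard any policy as a mixture of plans. A plan that leads to the goal at time $T$ has return at most $\theta^T$, so Lemmas 1 and 2 give part 1.

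An optimal policy almost surely selects a plan of return $v^*(x_0)>0$, and such a plan has $T\ge T^*$. If its first climb is at time $t$, then $|n(t)|=t$, so (4) gives $t>T/2$. This proves part 2.

A controller with $k$ memory states induces a Markov chain on $k|\mathcal S|$ states. If the goal is reachable in this chain, it is reachable with positive probability within $k|\mathcal S|$ steps. This proves part 3.

A positive optimal value of a step-discounted MDP of length $L'$ is at least $2^{-\mathrm{poly}(L')}$. Part 4 therefore follows from part 1. ∎

## B. Proofs for Section 6

Let $w(s)=\sup_\pi\mathbb E^\pi_s\sum_tC_t\in[1,\Lambda]$. Every action satisfies

$$\sum_{s'}p(s'|s,a)\kappa(s')w(s')\le w(s)-1.$$

The Bellman operators of (2) and of $\mathcal M_N$ are therefore contractions in the $w$-weighted sup norm. We use two standard consequences, valid in both problems.

- **Residual bound.** A bounded function $u$ with Bellman residual at most $\epsilon$ is within $\Lambda\epsilon$ of the optimal value. Indeed, $u+\epsilon w$ is a supersolution and $u-\epsilon w$ is a subsolution.
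- **Loss identity.** The loss of a policy is $\mathbb E\sum_tC_t\Delta_t$, where $\Delta_t$ is the gap of its action at time $t$. In particular, greedy policies are optimal.

Let $n[i]$ be $n$ with $n_i$ replaced by $\infty$. Run the same policy, viewed as a function of the state-action history, from $(s,n)$ and from $(s,n[i])$. The rewards differ only until counter $i$ is reset, and by at most $r_{\max}\theta^{n_i}$ per step. So $v$ and $q$ each change by at most $\Lambda r_{\max}\theta^{n_i}$, and

$$|\Delta(s,n,a)-\Delta(s,n[i],a)|\le B\theta^{n_i}.\tag{6}$$

**Proof of Lemma 3.** Couple all the problems by tossing an independent coin, with heads probability $\theta$, at every increment. Number the increments of each counter from its last reset. In terms of the true counters, the reward factor in $\mathcal M_N$ is

$$\prod_i\theta^{\min(n_i,N_i)}\;\mathbb I\{\text{coins }N_i+1,\dots,n_i\text{ of counter }i\text{ are all heads}\}.$$

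A policy for $\mathcal M_{N'}$ sees only those coins of counter $i$ that are numbered above $N'_i$. Given its trajectory and those coins, the other coins remain independent with heads probability $\theta$. Averaging over them turns the reward factor for $N$ into the factor for $N'$.

The policy thus has the same expected return in both problems. Its knowledge of past coins amounts to extra randomization in $\mathcal M_N$, so $q_{N'}\le q_N$ at zero counters. Taking every $N'_i=\infty$ gives the first assertion of the lemma and the inequality for $q^*$.

For the last inequality, delete every reward collected while some $n_i\ge N_i$, both in (2) and in $\mathcal M_N$. Each optimal value changes by at most $\Lambda r_{\max}\theta^{\min_iN_i}$. The two modified problems reduce to the same MDP on the truncated counters $\min(n_i,N_i)$. ∎

**Proof of Lemma 4.** Write $\delta=\delta(N)$. Suppose that $n_i\ge N_i$ and that $n_j\le N_j$ for all $j>i$. Then $\Delta(s,n[i],a)$ is the gap of a level-$i$ test. If $\Delta(s,n,a)=0$, that test is unsettled by (6). Since $N$ is separating,

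$$\Delta(s,n,a)=0\quad\Longrightarrow\quad\Delta(s,n[i],a)\le\delta.\tag{7}$$

*Step 1: a candidate policy.* For a state $(s,n)$ of $\mathcal M_N$, let $\bar n_j=\min(n_j,N_j)$. Let $\pi(s,n)$ be the first action with $\Delta(s,\bar n,\cdot)=0$. This policy does not distinguish $N_j$ from $\infty$.

If $n\ne\bar n$, let $i$ be the highest index with $n_i=\infty$. The gaps at $n$ equal those at $\bar n[i]$, so (7) applies. In all cases,

$$\Delta(s,n,\pi(s,n))\le\delta.\tag{8}$$

*Step 2: $v$ nearly solves $\mathcal M_N$.* The backups of $v$ in (2) and in $\mathcal M_N$ differ only at transitions that increment some counter $i$ from $N_i$. Fix the arrival state and the other counters after such a transition. Write $v(k)$ for the optimal value when counter $i$ equals $k$. We claim that

$$0\le\theta v(N_i)+(1-\theta)v(\infty)-v(N_i+1)\le\Lambda\delta.\tag{9}$$

If a higher counter is infinite, the three values coincide. Otherwise, the value $v^\sigma(k)$ of any fixed policy $\sigma$ is affine in $\theta^k$. Therefore

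$$v^\sigma(N_i+1)=\theta v^\sigma(N_i)+(1-\theta)v^\sigma(\infty).$$

Maximizing over $\sigma$ gives the left inequality in (9).

For the right inequality, let $\sigma$ be greedy for the start $k=N_i$, and run it from $k=\infty$. Until counter $i$ is reset, the higher counters stay fixed, so (7) shows that each action has gap at most $\delta$. After the reset, the counters agree with those for the start $k=N_i$, so the gaps are zero. The loss identity gives $v^\sigma(\infty)\ge v(\infty)-\Lambda\delta$. Since $v^\sigma(N_i)=v(N_i)$, this proves (9).

Thus each action's backup of $v$ in $\mathcal M_N$ is within $\Lambda\delta$ of $q$. By the residual bound, on the states of $\mathcal M_N$,

$$|v-v_N|\le\Lambda^2\delta,\qquad|q-q_N|\le\Lambda\delta+\Lambda^2\delta.$$

Together with (8), this shows that every action of $\pi$ has gap at most $4\Lambda^2\delta<(2b)^{-2Z}$ in $\mathcal M_N$.

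*Step 3: such gaps are zero.* Let $\Pi$ be the discounted transition matrix of a deterministic stationary optimal policy of $\mathcal M_N$. The $Z\times Z$ matrix $b(I-\Pi)$ is integral and nonsingular, and its rows have 1-norm at most $2b$. Its determinant $D$ therefore satisfies $1\le|D|\le(2b)^Z$.

All rewards of $\mathcal M_N$ are integer multiples of $b^{-(|N|+1)}$. By Cramer's rule, $v_N$ is an integer multiple of $b^{-|N|}/D$ at every state. Hence every gap of $\mathcal M_N$ is an integer multiple of $b^{-(|N|+1)}/D$. Since $|N|+1\le Z$, a nonzero gap is at least $(2b)^{-2Z}$. So $\pi$ is greedy in $\mathcal M_N$. ∎

**Proof of Lemma 5.** Start with $N=0$. While $N$ is not separating, choose an unsettled test with gap greater than $\delta(N)$, and let $i$ be its level. Replace $N_i$ by the least $k$ with $B\theta^k\le\delta(N)$. Call this a *level-$i$ update*.

The update increases $N_i$ and settles the chosen test. At levels $i$ and above, it creates no new tests and unsettles none. The vector of numbers of unsettled tests, listed from level $\ell$ down to level 1, thus decreases lexicographically. So the process stops, at a separating $N$.

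Call $\max_jN_j+2$ the *size* of $N$. Since $\log B$, $\log\Lambda$ and $\log b$ are polynomially bounded, there is an integer $K=\mathrm{poly}(L)$ such that an update takes size at most $X$ to size at most $KX^\ell$. Choose $K$ also to be at least $\ell+1$ and at least the number of state-action pairs. Then there are at most $K$ tests of level $\ell$.

If $\ell=1$, there are at most $K$ updates. The final size is at most $K^{K+1}\le A_3(K^2+K)$.

If $\ell\ge2$, define for $X\ge K$

$$G_0(X)=X^{\ell+1},\qquad G_i(X)=G_{i-1}^{(X^\ell+1)}(X).$$

Call a sequence of updates of levels at most $i$, followed by at most one arbitrary update, an *$i$-block*. We claim that an $i$-block takes size at most $X$ to size at most $G_i(X)$. This is clear for $i=0$. For $i\ge1$, there are at most $KX^{\ell-i}\le X^\ell$ tests of level $i$. An $i$-block therefore splits into at most $X^\ell+1$ many $(i-1)$-blocks, and the claim follows by induction.

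Next, $G_i(X)\le A_{i+2}^{(4)}(X)$ for $i\ge1$. For $i=1$, using $X\ge\ell+1$,

$$G_1(X)=X^{(\ell+1)^{X^\ell+1}}\le X^{X^{X^X}}\le2^{2^{2^{X(X+2)}}}\le A_3^{(4)}(X).$$

For $i\ge2$, use $X\le A_{i+1}^{(X)}(1)$ and $4X^\ell+X+3\le A_3^{(2)}(X)$ to obtain

$$G_i(X)\le A_{i+1}^{(4X^\ell+4)}(X)\le A_{i+2}(4X^\ell+X+3)\le A_{i+2}^{(3)}(X).$$

The whole process consists of at most $K+1$ many $(\ell-1)$-blocks. Its final size is therefore at most

$$A_{\ell+1}^{(4K+4)}(K)\le A_{\ell+2}(5K+3).$$

Taking $P(L)=K^2+5K+3$ covers both cases. ∎

**Proof of Theorem 2.** Take a separating $N^0$ from Lemma 5, and the policy $\pi$ from Lemma 4. This policy depends only on the state and the truncated true counters, so it ignores the coins. Playing $a$ and then following $\pi$ attains $q_{N^0}(s,0,a)$ in $\mathcal M_{N^0}$. By Lemma 3 it attains the same return in (2), so $q^*(s,a)\ge q_{N^0}(s,0,a)$.

Lemma 3 now gives $q^*(s,a)=q_N(s,0,a)$ for every $N\ge N^0$, and shows that $\pi$ is optimal for (2). ∎

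## C. Proofs for Section 7

**Proof of Lemma 6.** Assume that the stacks are binary and that halting configurations repeat forever. Encode a stack $w_1w_2\dots$, listed from the top, as $z=\sum_j(2w_j+1)4^{-j}\in[0,1)$. The indicators that the stack is nonempty, and that its top symbol is 1, are respectively

$$(4z)_+-(4z-1)_+\quad\text{and}\quad(4z-2)_+-(4z-3)_+.$$

Pushing $w$ gives $(z+2w+1)/4$, and popping $w$ gives $4z-2w-1$. A *case* consists of a control state and the two top symbols, where "empty" counts as a symbol.

Arrange four layers of coordinates in a ring. Each layer is the positive part of a linear function of the preceding one. Each carries a coordinate equal to 1, which supplies the constants.

- Layer 0 holds the indicators of the control states and the two stack codes.
- Layer 1 copies these, and computes $(4z-j)_+$ for $j=0,\dots,3$ and both stacks.
- Layer 2 copies the codes. For each case it computes the indicator $\chi=(\chi_1+\chi_2+\chi_3-2)_+$. Here $\chi_1,\chi_2,\chi_3$ indicate the three components of the case, and are linear in layer 1.
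- Layer 3 copies each $\chi$. For each case and stack it computes $(z'-4(1-\chi))_+$, where $z'$ is that case's affine update of $z$. Since $z'<4$, this is the new code if $\chi=1$ and zero otherwise.

The next layer 0 is obtained by summing coordinates of layer 3. Thus four applications of $f$ simulate one machine step.

Add three further coordinates. Coordinate 1 has no inputs. Coordinate 2 copies coordinate 1, and feeds layer 0 with weights that encode the initial configuration. Coordinate $\mathrm{out}$ adds the accepting indicator of layer 0 to its own previous value.

Starting from $\alpha e_1+\beta e_2$, the initial configuration enters layer 0 with scale $\beta$ at time 1, and with scale $\alpha$ at time 2. The two copies always occupy different layers. By positive homogeneity, each runs the simulation at its own scale. The configuration after $\tau$ steps reaches layer 0 by time $4\tau+2$, and both assertions follow. ∎

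**Proof of Theorem 3.** Induction on $k\ge1$ gives

$$2F_k(x)\le A_{k+1}(2x),\qquad A_{k+1}(x)+3\le F_k(x+3).\tag{10}$$

Also, $A_k(x+1)\ge2^{A_k(x)}$ for $k\ge4$, which absorbs polynomial overheads.

*Membership.* Construct $\mathcal M_N$ with every $N_i=N^*$ and solve it by linear programming. By Theorem 2, this decides the problem in time polynomial in $L$ and $(N^*+2)^\ell$. For $\ell=1$ the time is exponential. By (10), the problem is in $\mathbf F_{\ell+1}$ for fixed $\ell\ge2$, and in $\mathbf F_\omega$ in general.

*Hardness.* Take a language in the relevant class, and a two-stack machine that decides it with polynomial overhead. Let $\tau$ be the resulting time bound on the given input. Choose $m\ge2$, and also $\ell$ in case 3, so that

$$T^*=A_{\ell+2}(m-2)\ge4\tau+5.$$

In case 1, a polynomial $m$ suffices. By (10), the parameters can be computed in $\mathscr F_{<\ell+1}$ in case 2, and primitive recursively in case 3.

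Let $W$ be the $k\times k$ matrix of Lemma 6. Extend it to the index 0 by setting $W_{0j}=0$ and $W_{i0}=-\sum_{j\ge1}W_{ij}$. Choose a rational $\eta>0$ of polynomial bit length with $\eta|W_{ij}|\le1/(k+1)$ for all $i,j$. Put $\mu=(1-\theta)/2$.

Add states $u_0,\dots,u_k$ of rank 0 to the ladder. Each $u_i$ has three actions.

- Two *mixing* actions have reward 0, and lead to the sink with probability $1-\mu$. Otherwise they lead to some $u_j$. The conditional probability of $u_j$ is $\frac1{k+1}$ for the first action and $\frac1{k+1}+\eta W_{ij}$ for the second.
- *Exit* has reward $-c_i$ and leads to $x_0$. Here $c_1=1-\mu$, and $c_i=1$ for $i\ne1$.

Finally, add a state $s$ of rank 0 with two zero-reward actions, leading to $u_0$ and to $u_{\mathrm{out}}$. The instance satisfies Assumption 4.2.

Let $E=\kappa(x_0)v^*(x_0)$, so that $0<E\le\theta^{T^*}$ by Theorem 1. Put $y_t(i)=v(u_i,(t,0,\dots,0))$, and let $\bar y_t$ be its mean over $i=0,\dots,k$. Let $d_t$ be the vector with entries $y_t(i)-y_t(0)$ for $i\ge1$. With the convention $f(\cdot)_0=0$, the Bellman equation is

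$$y_t(i)=\max\Big\{E-c_i\theta^t,\ \ \mu\gamma_p\big(\bar y_{t+1}+\eta f(d_{t+1})_i\big)\Big\}.\tag{11}$$

We have $0\le y_t\le E$, since mixing forever returns zero and exiting returns at most $E$.

Let $H$ be the least integer with $\theta^H\le(1-\mu)E$. Then $H\ge T^*$. We examine (11) in three ranges of $t$.

1. For $t\ge H$, exiting is worth at least $\mu E$, so it is optimal at every $u_i$. Hence $d_H=\mu\theta^He_1$.

2. For $t=H-1$, use $f(e_1)=e_2$. The exit values have the form $g\mathbf 1+\alpha'e_1$, and the best mixing values have the form $g'\mathbf 1+\beta'e_2$, with $\alpha',\beta'>0$. Taking the coordinatewise maximum gives $d_{H-1}=\alpha e_1+\beta e_2$ with $\alpha,\beta\ge0$. This vector is nonzero, since $\alpha>0$ if $g\ge g'$ and $\beta>0$ otherwise.

3. For $t\le H-2$, minimality of $H$ and the inequality $(1-\mu)^2\ge\theta$ give
$$c_i\theta^t\ge(1-\mu)\theta^{H-2}>(1-\mu)^2E/\theta\ge E.$$
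Exiting has negative value, so mixing is optimal. Hence $d_t=\mu\gamma_p\eta\,f(d_{t+1})$.

By homogeneity, $d_1$ is a positive multiple of $f^{(H-2)}(\alpha e_1+\beta e_2)$. Since $H-2\ge4\tau+3$, Lemma 6 shows that $d_1(\mathrm{out})$ is positive if the machine accepts and zero otherwise.

The two action values at $s$ differ by $\gamma_pd_1(\mathrm{out})$. The action leading to $u_0$ is therefore optimal exactly when the machine rejects. All the classes in the theorem are closed under complement, so hardness follows. ∎
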